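# On-Policy Distillation with Arbitrary Teacher Feedback: A One-Token Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-policy distillation, a student generates trajectories and a teacher gives feedback on each token. Liu, Wei and Zimmert (2026) showed that the form of this feedback matters: the teacher's whole distribution can be worth far more than its probability of the student's token. Many other forms are possible, including top-$k$ probabilities, sampled labels and rounded logits.

We determine the statistical cost of every token-level feedback mechanism. Each mechanism has a *price*, defined by an inequality about a single token. For every horizon, accuracy and sufficiently large approximation factor, this price characterizes the minimax number of student rollouts, up to universal constants. Error is measured in Hellinger distance, against the best reverse KL in a possibly misspecified class. Under a likelihood-ratio bound, the price also characterizes the attainable reverse-KL guarantees, up to its own logarithm.

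As consequences, one randomized bit per token attains the optimal full-feedback guarantee, whatever the vocabulary size. The exact probabilities of the teacher's top $k$ tokens lose a factor of the vocabulary size, even when $k$ is half the vocabulary. No deterministic finite-precision feedback admits a horizon-free guarantee.

## 1 Introduction

On-policy distillation trains a student on its own generations, with a teacher supervising every token (Agarwal et al., 2024; Lu, 2025). A full next-token distribution is expensive to transmit and is often not exposed. Systems therefore use substitutes, such as the probability of the sampled token, a short list of likely tokens, or a label drawn by the teacher. Which substitutes preserve statistical efficiency?

Liu, Wei and Zimmert (2026) compared two forms of feedback. Let $\pi^\star$ be the teacher, $\Pi$ a finite student class, and $L(\pi)=\mathrm{KL}(P^\pi\|P^{\pi^\star})$ the reverse KL between trajectory laws. They seek $\widehat\pi\in\Pi$ such that, after $T$ episodes and with probability at least $1-\delta$,

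$$
L(\widehat\pi)\le C_{\rm app}L^\star+C_{\rm est}\frac{\log(|\Pi|/\delta)}{T},\qquad L^\star=\min_{\pi\in\Pi}L(\pi). \tag{1}
$$

When student-to-teacher likelihood ratios are at most $e^{B_\infty}$, they prove that full feedback gives the optimal coefficients $C_{\rm app},C_{\rm est}=\Theta(B_\infty)$. When only the probability of the student's token is revealed, they prove a lower bound that grows with the vocabulary size $A$. Their online algorithms evaluate exact local divergences to the teacher, so they do not apply to partial feedback.

We treat all forms of feedback together. An *interface* $\Phi$ is any channel from the teacher's next-token distribution, the student's token and an optional query to a signal. Its *price* $\beta_\Phi(\alpha,\gamma)$ is the least $\beta$ such that every experiment on one token satisfies

$$
\text{disagreement among students}\;\le\;\alpha\cdot\text{misspecification}+\beta\cdot\text{information in the signal}+\gamma .
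$$

This definition involves no dynamics, horizon or policy class. Our main theorem says that reaching squared Hellinger error $\alpha L^\star+\varepsilon$ at horizon $H$ takes

$$
\frac{\beta_\Phi(\alpha,\varepsilon/H)}{\varepsilon}\,\log\frac{|\Pi|}{\delta}
$$

episodes in the worst case, up to universal constants in the prefactor and in both arguments (Theorem 3.2). The horizon matters only through the resolution $\varepsilon/H$ at which the interface is used. Computing a minimax rate thus reduces to a calculation about one token. Table 1 lists the resulting reverse-KL guarantees.

**Table 1.** Online reverse-KL learning by interface, under Assumption 2.1 and uniformly over horizons. The first five rows have $C_{\rm app}=O(B_\infty)$. The coefficients in the first row are due to Liu et al.

| Feedback at each step | Price | Optimal $C_{\rm est}$ |
|---|---|---|
| Full distribution | $\Theta(1)$ | $\Theta(B_\infty)$ |
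| One token sampled by the teacher | $\Theta(1)$ | $\Theta(B_\infty)$ |
| One randomized bit | $\Theta(1)$ | $\Theta(B_\infty)$ |
| Probabilities of the student's token and $k$ chosen tokens | $\Theta(A/(k+1))$ | $\Theta(B_\infty A/(k+1))$ |
| Probabilities of the student's token and the teacher's top $k\le A/2$ | $\Theta(A)$ | $\Theta(B_\infty A)$ |
| Any deterministic signal with finitely many values | $\infty$ | no horizon-free bound |
| One token sampled at temperature below one | $\infty$ | no horizon-free bound |

**Related work.** Besides Liu et al., the closest works analyze sampled or noisy teacher labels when the teacher belongs to the class (Li and Zhang, 2024; Sriraman et al., 2026; *The Price of Noise*, 2026). Our price is a relative of the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2021, 2022). Those quantities are defined on whole episodes and must still be evaluated for each multi-step problem. Our contribution is to show that, for distillation, a one-token quantity gives both the upper and the lower bound. Appendix A gives more detail.

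## 2 Problem formulation

**Notation.** Write $[n]=\{1,\dots,n\}$ and $D_H^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. This quantity is jointly convex and at most $\min\{2,\mathrm{KL}(p\|q)\}$. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ are universal. For i.i.d. vectors $Z,Z'$ in a Hilbert space and any fixed $z$,

$$
\mathbb E\|Z-Z'\|^2\le2\,\mathbb E\|Z-z\|^2. \tag{2}
$$

We usually apply (2) to square roots of distributions.

**Setting.** The environment is a reward-free MDP with horizon $H$, countably many states, unknown dynamics and a finite action set $\mathcal A$ of size $A\ge2$. A Markov policy $\pi$ induces a trajectory law $P^\pi$. We write $\xi_h=(s_1,a_1,\dots,s_h)$ and abbreviate $\pi_h(\cdot\mid s_h)$ to $\pi_h$. The chain rule gives

$$
L(\pi)=\mathbb E_{P^\pi}\sum_{h=1}^H\mathrm{KL}(\pi_h\|\pi_h^\star).
$$

The class $\Pi$ is finite, has at least two elements, and need not contain $\pi^\star$. Students and teacher take values in a fixed set $\mathcal D$ of strictly positive distributions on $\mathcal A$, which includes all those with rational entries.

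**Observation models.** An *interface* consists of a finite query set $\mathcal X$, a countable signal set $\mathcal Y$, and known distributions $\Phi(\cdot\mid q,a,x)$ on $\mathcal Y$ for $q\in\mathcal D$, $a\in\mathcal A$ and $x\in\mathcal X$. For interfaces that report exact probabilities, we take $\mathcal D$ to be countable.

As in the online model of Liu et al., the learner picks a policy from $\Pi$ before each episode and runs it to the end. After $a_h$ is drawn, the learner chooses $x_h$ using everything it has seen and receives a fresh signal $y_h\sim\Phi(\cdot\mid\pi_h^\star,a_h,x_h)$. An interface without queries has $|\mathcal X|=1$, and its signals may equally be delivered after the episode.

**Boundedness assumption.** Our Hellinger results need no boundedness. For reverse-KL risk we use Assumption 2.2 of Liu et al.

**Assumption 2.1.** For some $B_\infty>1$, every $\pi\in\Pi$ and trajectory $\tau$ satisfy $P^\pi(\tau)\le e^{B_\infty}P^{\pi^\star}(\tau)$.

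Under this assumption, every $\pi\in\Pi$ satisfies (Sason and Verdú, 2016; Liu et al., 2026, Section 3.3)

$$
L(\pi)\lesssim B_\infty D_H^2(P^\pi,P^{\pi^\star}). \tag{3}
$$

**Approximation error and estimation error.** Let $\mathsf T_\Phi(H,\alpha,\varepsilon)$ be the infimum of the numbers $t$ with the following property. For every $\Pi$ and $\delta\in(0,1)$, some learner using $\lceil t\log(|\Pi|/\delta)\rceil$ episodes returns $\widehat\pi\in\Pi$ with

$$
D_H^2(P^{\widehat\pi},P^{\pi^\star})\le\alpha L^\star+\varepsilon \tag{4}
$$

with probability at least $1-\delta$, for every teacher and MDP of horizon $H$.

A pair $(\alpha,\beta)$ is *attainable* if, for every $H$ and $B_\infty$, some learner satisfies (1) with $C_{\rm app}\le\alpha B_\infty$ and $C_{\rm est}\le\beta B_\infty$. This must hold for all $T$, all $\delta$ and all instances satisfying Assumption 2.1. We call such guarantees *horizon-free*, although $B_\infty$ may itself grow with $H$ in a given application.

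## 3 Online learning with an arbitrary interface

### 3.1 The price of an interface

A *token experiment* is a finitely supported law $\nu$ of a pair $(p,q)\in\mathcal D^2$. Think of $p$ as the next-token distribution of the unknown best student and of $q$ as the teacher's. Let $p'$ be an independent copy of $p$, and put

$$
\bar p=\mathbb E[p],\qquad M_p^{a,x}=\mathbb E[\Phi(\cdot\mid q,a,x)\mid p].
$$

The disagreement, misspecification and information of $\nu$ are

$$
\mathsf V=\mathbb E D_H^2(p,p'),\qquad
\mathsf K=\mathbb E\,\mathrm{KL}(p\|q),\qquad
\mathsf I=\sum_a\bar p(a)\max_{x}\mathbb E D_H^2\big(M_p^{a,x},M_{p'}^{a,x}\big).
$$

The weights $\bar p(a)$ express that a random student generates the token.

**Definition 3.1 (Price).** For $\alpha\ge1$ and $\gamma\ge0$, let $\beta_\Phi(\alpha,\gamma)$ be the least $\beta\ge0$ such that

$$
\mathsf V\le\alpha\mathsf K+\beta\,\mathsf I+\gamma\quad\text{for every token experiment.} \tag{5}
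$$

The price is $\infty$ if no finite $\beta$ works.

The price is nonincreasing in both arguments. It is at least $3/4$ when $\gamma\le1/4$. To see this, take $q=p$ uniform over two nearly disjoint distributions, so that $\mathsf V$ is close to $1$, $\mathsf K=0$ and $\mathsf I\le1$.

**Theorem 3.2 (One-token characterization).** There is a universal constant $C$ such that, for every interface $\Phi$, every $H\ge1$, $\alpha\ge C$ and $\varepsilon\in(0,1/128]$,

$$
\frac1{C\varepsilon}\,\beta_\Phi\!\Big(C\alpha,\frac{C\varepsilon}H\Big)\;\le\;\mathsf T_\Phi(H,\alpha,\varepsilon)\;\le\;\frac C\varepsilon\,\beta_\Phi\!\Big(\frac\alpha C,\frac{\varepsilon}{CH}\Big).
$$

The two inequalities follow from Theorems 3.4 and 3.5 below.

### 3.2 From one token to a trajectory

By a minimax argument, (5) yields a score that rewards any candidate that is close to the teacher and far from the other candidates.

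**Lemma 3.3 (Token score).** Suppose (5) holds with $\beta\ge1$. Let $u$ be a distribution with finite support $U\subset\mathcal D$ and mean $\bar p$. There are a query rule $\lambda_u(x\mid a)$ and a score $f_u:U\times\mathcal A\times\mathcal X\times\mathcal Y\to[-1,1]$ with $\sum_pu(p)f_u(p,a,x,y)=0$ for all $(a,x,y)$, such that every $p\in U$ and $q\in\mathcal D$ satisfy

$$
\mathbb E\big[f_u(p,a,x,y)-f_u(p,a,x,y)^2\big]\ge\frac{\sum_{p'}u(p')D_H^2(p,p')-8\alpha\,\mathrm{KL}(p\|q)-2\gamma}{324\,\beta}.
$$

The expectation is over $a\sim\bar p$, $x\sim\lambda_u(\cdot\mid a)$ and $y\sim\Phi(\cdot\mid q,a,x)$.

The difficulty is to combine $H$ such scores. Averaging them loses a factor of $H$. Summing them gives an unbounded quantity that includes states the best student never visits. Moreover, the lemma requires the token to come from the same mixture $u$ that centers the score, although the rollout policy was fixed at the start of the episode.

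Algorithm 1 keeps a set $S$ of active candidates. It takes $u$ from the conditional law of *its own rollout policy*, given the history and given that this policy is still active. A candidate is removed once its prefix likelihood ratio $r$ or its accumulated score $z$ has changed by a constant factor.

**Algorithm 1 (Stopped scores with square-root updates).** Let $w_1$ be uniform on $\Pi$. For $t=1,\dots,T$:

1. Draw $\rho_t\sim w_t$ and run it for one episode. Initialize $S=\Pi$ and $r(\pi)=z(\pi)=1$ for all $\pi$.
2. At step $h$, let $m=\sum_{\pi\in S}w_t(\pi)r(\pi)$. The step is *scored* if $\rho_t\in S$ and $m\ge1/2$. At an unscored step, ignore the feedback and change nothing. At a scored step:
   - Let $u$ be the law of $\pi_h$ when $\pi\in S$ has probability $w_t(\pi)r(\pi)/m$, and let $\bar p$ be its mean.
   - Query $x_h\sim\lambda_u(\cdot\mid a_h)$ and receive $y_h$.
   - For every $\pi\in S$, update simultaneously
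     $$z(\pi)\leftarrow z(\pi)+\tfrac1{16}\,r(\pi)f_u(\pi_h,a_h,x_h,y_h),\qquad r(\pi)\leftarrow r(\pi)\frac{\pi_h(a_h)}{\bar p(a_h)}.$$
   - Remove from $S$ every $\pi$ with $r(\pi)\notin[1/4,4]$ or $z(\pi)\notin[1/2,2]$.
3. Set $w_{t+1}(\pi)\propto w_t(\pi)\sqrt{z(\pi)}$. Along the observed trajectory, record
   $$Z_t(\pi)=\min\Big\{1,\sum_{h=1}^HD_H^2(\rho_{t,h},\pi_h)\Big\}.$$

Return $\widehat\pi\in\arg\min_{\pi\in\Pi}\sum_tZ_t(\pi)$.

**Theorem 3.4 (Upper bound).** Let $\alpha\ge1$, $\gamma\ge0$ and $\beta=\max\{1,\beta_\Phi(\alpha,\gamma)\}<\infty$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$
D_H^2(P^{\widehat\pi},P^{\pi^\star})\lesssim\alpha L^\star+H\gamma+\frac{\beta\log(|\Pi|/\delta)}T .
$$

*Proof sketch.* Let $\pi^\dagger$ be the best student. While it and the rollout policy are both active, its score grows at rate $1/\beta$ times their disagreement. The visited prefixes are then at most four times as likely as under $P^{\pi^\dagger}$, so the chain rule bounds the misspecification terms by $4L^\star$.

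It remains to pay for stopping early. A stop caused by $r$ is charged to the disagreement already collected. A stop caused by $z$ is harder, because a misspecified teacher can move the other candidates' scores without helping $\pi^\dagger$. The square root handles this case. Since $\sum_\pi w_t(\pi)z(\pi)=1$, any spread in the scores makes the normalizer $\sum_\pi w_t(\pi)\sqrt{z(\pi)}$ smaller than one, which raises the weight of $\pi^\dagger$. Appendix B gives the full proof. ∎

### 3.3 Optimality

**Theorem 3.5 (Lower bound).** Let $H\ge1$, $\alpha\ge1$, $\varepsilon\in(0,1/128]$ and $0<b<\beta_\Phi(64\alpha,32\varepsilon/H)$. For all sufficiently large $N$, every learner using

$$
T\le\frac{b\log N}{128\,\varepsilon}
$$

episodes has an instance with horizon $H$ and $|\Pi|=N$ on which (4) fails with probability greater than $1/N$. This holds even if the learner knows the dynamics and may output a policy outside $\Pi$.

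The proof, in Appendix C, converts any experiment violating (5) into an MDP whose students form a random code.

### 3.4 Reverse-KL guarantees

**Theorem 3.6 (Attainable coefficients).** There is a universal constant $C$ such that, for every interface and all $\alpha,\beta\ge1$:

1. If $\beta_\Phi(\alpha,0)\le\beta$, then $(C\alpha,C\beta)$ is attainable.
2. If $(\alpha,\beta)$ is attainable, then $\beta_\Phi(C\ell\alpha,0)\le C\ell\beta$, where $\ell=\log(e\beta)$.

Part 1 is Theorem 3.4 combined with (3). Part 2 is proved in Appendix C.

Teacher-generated trajectories with action feedback give $C_{\rm app},C_{\rm est}=O(B_\infty)$ (Liu et al., 2026, Proposition 4.3). Theorem 3.6 therefore says exactly when student rollouts match that guarantee: the interface must satisfy $\mathsf V\lesssim\mathsf K+\mathsf I$.

## 4 The price of common interfaces

The proofs for this section are in Appendix D.

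### 4.1 One token or one bit

Consider the following *one-bit interface*. At each step a public seed is drawn, consisting of independent uniform $\sigma\in\{\pm1\}^{\mathcal A}$ and $\varphi\in\{0,\pi/2\}$. The teacher sends a sign with mean $\cos(\langle\sigma,\sqrt q\rangle+\varphi)$. The signal is the seed together with this sign. The teacher needs no knowledge of the student or its class.

**Proposition 4.1.** If the signal is a token drawn from $q$, or $q$ itself, then $\beta_\Phi(6,0)\le3$. The one-bit interface has $\beta_\Phi(12,0)\le48$. All three give $C_{\rm app},C_{\rm est}=O(B_\infty)$. In contrast, a deterministic interface with finite $\mathcal Y$ has $\beta_\Phi(\alpha,0)=\infty$ for every $\alpha$, so no pair is attainable.

### 4.2 A subset of the probabilities

The *chosen-$k$* interface reveals $q$ on the student's token and on a queried set of $k$ tokens. The case $k=0$ is the action feedback of Liu et al. The *top-$k$* interface reveals $q(a)$ and the $k$ most likely tokens under $q$, with their probabilities.

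**Proposition 4.2.** Let $\alpha\ge28$.

1. For chosen-$k$ feedback with $0\le k\le A$ and $\gamma\le1/4$, we have $\beta_\Phi(\alpha,\gamma)\asymp A/(k+1)$.
2. For top-$k$ feedback with $A\ge3$, $1\le k\le A/2$ and $\gamma\le1/(8k+4)$, we have $\beta_\Phi(\alpha,\gamma)\asymp A$.

In both cases, $C_{\rm est}=O(B_\infty\beta_\Phi)$ is achievable with $C_{\rm app}=O(B_\infty)$. For a suitable horizon and all sufficiently large $B_\infty$, every learner has $C_{\rm est}=\Omega(B_\infty\beta_\Phi)$, even when $\pi^\star\in\Pi$.

Thus $k$ probabilities chosen by the learner save a factor of order $k$. In the worst case, the teacher's $k$ largest probabilities save only a constant factor.

### 4.3 Horizon-dependent prices

Theorem 3.2 also gives exact exponents when no horizon-free guarantee exists.

**Proposition 4.3 (Low temperature).** Fix $s>1$, and let the signal be a token drawn with probability proportional to $q(a)^s$. There are $c_1,c_2>0$ such that, for all sufficiently small $\gamma>0$,

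$$
\beta_\Phi(\alpha,\gamma)=\infty\ \text{ if }\alpha\le c_1\gamma^{1-s},\qquad
\beta_\Phi(\alpha,\gamma)\asymp\gamma^{1-s}\ \text{ if }\alpha\ge c_2\gamma^{1-s}.
$$

All constants here depend only on $A$ and $s$.

For small $\varepsilon/H$, guarantee (4) therefore requires an approximation factor of order $(H/\varepsilon)^{s-1}$. With such a factor, $\mathsf T_\Phi\asymp H^{s-1}/\varepsilon^s$.

## 5 Conclusion

The minimax cost of on-policy distillation is determined by what the teacher's feedback reveals about one token. Message length is a poor guide to this cost, since one randomized bit can be better than half of the exact distribution.

Several questions remain. Our lower bounds are worst-case over classes, restrict rollouts to $\Pi$, and use confidence $\delta=1/|\Pi|$, so rates at constant confidence may be smaller. The general reverse-KL converse loses a factor $\log(e\beta)$. Our reverse-KL results use the likelihood-ratio bound and do not cover the weaker second-moment condition of Liu et al. Finally, Algorithm 1 enumerates $\Pi$ and obtains its scores from a minimax theorem, so we make no claim of computational efficiency.

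# Appendices

## A Related work

**Imitation learning.** Sampled labels on student trajectories are the feedback used by DAgger (Ross et al., 2011). Foster et al. (2024) give horizon-free offline guarantees under realizability, and Rohatgi et al. (2025) give such guarantees under misspecification. Li and Zhang (2024) show that a variant of DAgger can match behavior cloning. Sriraman et al. (2026) study noisy teacher labels. *The Price of Noise* (2026) also studies that model and proves a horizon-free rate for clean labels from a stochastic teacher in the class. The realizable case of our sampled-token result is therefore known.

Liu et al. (2026) supply our formulation and the question of how feedback affects it. We also use two of their ideas: comparing policies only on prefixes that both can reach, and clipping accumulated local divergences. Lemma E.2 is a variant of their clipping lemmas; related clipped divergences appear in Chen et al. (2025).

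**Interactive decision making.** Turning an information inequality into a weight update by minimax duality is exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). Foster et al. (2022) developed its Hellinger form for high-probability bounds. Lemma 3.3 adapts this method to one token with a misspecification term. The new steps are composing these scores over an episode with only constant loss, and proving the matching converse.

**Compressed feedback.** Anshumann et al. (2025) advocate sampling tokens in place of top-$k$ truncation because truncation is biased. Shen et al. (2026) and Khanbayov and Kurban (2026) analyze failures of top-$k$ objectives. Proposition 4.2 applies to every learner in our model, whatever its objective. The one-bit interface applies binary random Fourier features (Rahimi and Recht, 2007; Raginsky and Lazebnik, 2009) to $\sqrt q$.

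## B Upper bound

### B.1 Proof of Lemma 3.3

Put $F(p)=\sum_{p'}u(p')D_H^2(p,p')\in[0,2]$. Consider a game in which one player chooses a query rule $\lambda$ and a centered score $f$ with values in $[-1,1]$. The other chooses a finitely supported law $\nu$ on $U\times\mathcal D$. The payoff is the $\nu$-average of the left side minus the right side of the claimed inequality.

The strategies $(\lambda,f)$ form a compact metrizable space in the product topology. The payoff is continuous in $(\lambda,f)$ by dominated convergence, and affine in $\nu$. Given two strategies and $t\in[0,1]$, set

$$
\lambda=t\lambda_1+(1-t)\lambda_2,\qquad f=\frac{t\lambda_1f_1+(1-t)\lambda_2f_2}{\lambda},
$$

with $f=0$ where $\lambda=0$. Since $f-f^2$ is concave, this strategy earns at least the corresponding mixture of the two payoffs against every $\nu$. Under these conditions, the minimax theorem of Fan (1953, Theorem 2) gives $\max_{\lambda,f}\inf_\nu=\inf_\nu\max_{\lambda,f}$. It therefore suffices to achieve a nonnegative payoff against each fixed $\nu$.

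*The query.* Let $v$ be the law of $p$ under $\nu$. Define an experiment $\tilde\nu$ as follows. Draw $p\sim u$. If $u(p)\le4v(p)$, draw $q\sim\nu(\cdot\mid p)$; otherwise set $q=p$. Then $\mathsf K(\tilde\nu)\le4\mathsf K(\nu)$. Use the deterministic query $x(a)$ that attains the maximum in $\mathsf I(\tilde\nu)$.

Write $M_p^a$ and $\tilde M_p^a$ for the signal laws under $\nu$ and $\tilde\nu$ with this query, and let $\bar M^a=\sum_pv(p)M_p^a$. Draw $(p,q)\sim\nu$, an independent $a\sim\bar p$, and the signal $y$. Let $v_{a,y}$ be the conditional law of $p$ given $(a,y)$. Expanding the squares gives

$$
\Delta:=\mathbb E D_H^2(v_{a,y},u)=D_H^2(u,v)+\sum_p\sqrt{u(p)v(p)}\;\mathbb E_aD_H^2(M_p^a,\bar M^a). \tag{6}
$$

If $u(p)\le4v(p)$, then $\tilde M_p^a=M_p^a$ and $u(p)\le2\sqrt{u(p)v(p)}$. Otherwise $2u(p)\le8(\sqrt{u(p)}-\sqrt{v(p)})^2$. Hence (6) gives

$$
\sum_pu(p)\,\mathbb E_aD_H^2(\tilde M_p^a,\bar M^a)\le8\Delta,
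$$

and (2) gives $\mathsf I(\tilde\nu)\le16\Delta$. Using $v\le2u+2(\sqrt v-\sqrt u)^2$ and then (5) for $\tilde\nu$,

$$
\mathbb E_vF\le2\mathsf V(\tilde\nu)+4\Delta\le8\alpha\mathsf K(\nu)+2\gamma+36\beta\Delta. \tag{7}
$$

*The score.* For each $(a,y)$ of positive probability, let

$$
g(p)=\frac{v_{a,y}(p)-u(p)}{v_{a,y}(p)+u(p)},\qquad f(p,a,x(a),y)=\frac{g(p)-\mathbb E_ug}6,
$$

and put $f=0$ elsewhere. Let $d=\sum_p(v_{a,y}(p)+u(p))g(p)^2$, which is at least $D_H^2(v_{a,y},u)$. Given $(a,y)$, the mean of $f$ is $d/6$ and the mean of $f^2$ is at most $d/18$. Thus $\mathbb E[f-f^2]\ge\Delta/9$. By (7), the payoff is nonnegative. ∎

### B.2 One episode

Fix a minimizer $\pi^\dagger$ of $L$ over $\Pi$. We may assume $L^\star<\infty$. Let $\mathbb E_t$ condition on the episodes before $t$, and put $\mu_t(\pi)=\mathbb E_tZ_t(\pi)$.

**Lemma B.1.** For a universal constant $c>0$,

$$
\mathbb E_t\frac{w_t(\pi^\dagger)}{w_{t+1}(\pi^\dagger)}\le1-\frac{c\,\mu_t(\pi^\dagger)-\alpha L^\star-H\gamma}{\beta}.
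$$

*Proof.* Drop the index $t$. Write $S_h,r_h,z_h,m_h$ for the values before step $h$, and $u_h,\bar p_h$ for the local law and its mean. Let $z=z_{H+1}$.

Each score increment has magnitude at most $1/4$, so $z\ge1/4$ and all weights stay positive. Centering gives $\sum_\pi w(\pi)z(\pi)=1$. At a scored step,

$$
\sum_{\pi\in S_h}w(\pi)r_{h+1}(\pi)=m_h,
$$

so $m_h$ is nonincreasing from $m_1=1$. An unscored step is followed only by unscored steps.

Let $E_h$ be the event that step $h$ is scored and $\pi^\dagger\in S_h$. These events decrease, and $E_1$ always holds. Define

$$
X=z(\pi^\dagger)^{-1/2},\qquad Y=\sum_\pi w(\pi)\sqrt{z(\pi)},
$$

$$
G=\mathbb E\sum_h\mathbf 1_{E_h}D_H^2(\rho_h,\pi_h^\dagger),\qquad
Q=\mathbb E\Big[(X-1)^2+\sum_\pi w(\pi)\big(\sqrt{z(\pi)}-1\big)^2\Big].
$$

The ratio in the lemma is $XY$.

*Step 1: the conditional law of the rollout policy.* Let $\omega_h$ consist of $\xi_h$ and the earlier queries and signals of the episode. It does not include $\rho$. When step $h$ is scored, $S_h,r_h,z_h,m_h,u_h$ are functions of $\omega_h$ alone.

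Fix a history $\omega_h$ for which step $h$ can be scored. With this history, it is scored exactly when $\rho\in S_h$. For $\pi\in S_h$,

$$
\mathbb P(\rho=\pi,\ \omega_h)=w(\pi)P^\pi(\xi_h)\,\chi(\omega_h). \tag{8}
$$

Here $\chi$ is the product of the query and signal probabilities. It does not depend on $\pi$, and it sums to at most one over these histories for each fixed $\xi_h$. On $S_h$, the prefix probability $P^\pi(\xi_h)$ is proportional to $r_h(\pi)$. Consequently:

- (a) Given $\omega_h$ and $E_h$, the law of $\rho$ is $wr_h/m_h$ on $S_h$. Thus $\rho_h\sim u_h$ and $a_h\sim\bar p_h$.
- (b) Given also $(a_h,x_h,y_h)$, the law of $\rho$ is $wr_{h+1}/m_h$ on $S_h$.

By (a),

$$
G=\mathbb E\sum_h\mathbf 1_{E_h}F_h,\qquad\text{where } F_h=\sum_pu_h(p)D_H^2(p,\pi_h^\dagger).
$$

When $\pi^\dagger\in S_h$, summing (8) over $S_h$ gives

$$
\mathbb P(\omega_h,E_h)=\frac{m_h}{r_h(\pi^\dagger)}P^{\pi^\dagger}(\xi_h)\chi(\omega_h)\le4P^{\pi^\dagger}(\xi_h)\chi(\omega_h).
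$$

The chain rule now yields

$$
\mathbb E\sum_h\mathbf 1_{E_h}\mathrm{KL}(\pi_h^\dagger\|\pi_h^\star)\le4L^\star. \tag{9}
$$

*Step 2: the score of the best student.* In this step, evaluate $r$, $z$ and the score $f$ at $\pi^\dagger$. The value $z$ changes at step $h$ only on $E_h$. On that event, $z_{h+1}=z_h(1+\eta f)$ with $\eta=r_h/(16z_h)\le1/2$. Hence

$$
\frac1{z_{h+1}}-\frac1{z_h}\le\frac{-\eta f+2\eta^2f^2}{z_h}\le-\frac\eta{z_h}(f-f^2).
$$

The coefficient $\eta/z_h$ lies in $[1/256,1]$ and is determined by $\omega_h$. By (a), Lemma 3.3 applies conditionally on $\omega_h$ and $E_h$. Summing over $h$ and using (9),

$$
\mathbb E[X^2-1]\le-\frac{G/256-32\alpha L^\star-2H\gamma}{324\,\beta}. \tag{10}
$$

*Step 3: the square-root update.* Since $\sum_\pi w(\pi)z(\pi)=1$,

$$
1-Y=\tfrac12\sum_\pi w(\pi)\big(\sqrt{z(\pi)}-1\big)^2\in[0,1].
$$

We have the identity

$$
XY-1=\tfrac12(X^2-1)-\tfrac12(1-Y^2)-\tfrac12(X-Y)^2 .
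$$

Moreover,

$$
\tfrac12(1-Y^2)\ge\tfrac14(1-Y)+\tfrac14(1-Y)^2,\qquad (1-Y)^2+(X-Y)^2\ge\tfrac12(X-1)^2 .
$$

Therefore

$$
\mathbb E[XY]-1\le\tfrac12\mathbb E[X^2-1]-\tfrac18Q. \tag{11}
$$

*Step 4: early stopping.* We have $\mu(\pi^\dagger)\le G+\mathbb P(E_H^c)$. If $E_H$ fails, then for some $h$ the event $E_h$ holds together with one of the following:

1. $r_{h+1}(\rho)\notin[1/4,4]$.
2. $r_{h+1}(\pi^\dagger)\notin[1/4,4]$.
3. $z_{h+1}(\pi^\dagger)\notin[1/2,2]$.
4. $r_{h+1}(\rho)\le4$ and $z_{h+1}(\rho)\notin[1/2,2]$.
5. $m_{h+1}<1/2$.

Let $P_i$ be the probability that $E_h$ and case $i$ both hold for some $h$.

For case 1, follow $R=1/r(\rho)$, updating it only at steps where $E_h$ holds. Apply Lemma E.1 conditionally on $\rho$ and $\omega_h$. The expected increment of $(\sqrt R-1)^2$ is at most $2D_H^2(\rho_h,\bar p_h)$. By (a), convexity and (2), the conditional mean of $D_H^2(\rho_h,\bar p_h)$ given $\omega_h$ and $E_h$ is at most $2F_h$. The final value of $(\sqrt R-1)^2$ thus has mean at most $4G$. It exceeds $1/4$ in case 1, so $P_1\le16G$.

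For case 2, follow $R=r(\pi^\dagger)$, and condition only on $\omega_h$ and $E_h$. By (a) and Lemma E.1, the expected increment is at most $2D_H^2(\bar p_h,\pi_h^\dagger)\le2F_h$. Hence $P_2\le8G$.

In case 3, the score of $\pi^\dagger$ never changes again, so $|X-1|>1/4$. Hence $P_3\le16Q$.

For case 4, (b) gives conditional probability at most $8w(\pi)$ to each $\pi\in S_h$ with $r_{h+1}(\pi)\le4$. A candidate is removed at most once and keeps its score afterwards. Therefore

$$
P_4\le8\,\mathbb E\sum_\pi w(\pi)\mathbf 1\{z(\pi)\notin[1/2,2]\}\le128Q .
$$

For case 5, (b) shows that $\rho$ is removed at step $h$ with conditional probability $(m_h-m_{h+1})/m_h\ge m_h-m_{h+1}$. Removal of $\rho$ on $E_h$ implies case 1 or case 4, so

$$
\mathbb E\sum_h\mathbf 1_{E_h}(m_h-m_{h+1})\le P_1+P_4 .
$$

The sum exceeds $1/2$ in case 5, so $P_5\le2(P_1+P_4)$.

Altogether, $\mu(\pi^\dagger)\le57G+400Q$. Combining this with (10), (11) and $\beta\ge1$ proves the lemma. ∎

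### B.3 Proof of Theorem 3.4

By Lemma B.1, the process

$$
\frac{w_1(\pi^\dagger)}{w_{t+1}(\pi^\dagger)}\exp\Big(\frac1\beta\sum_{j\le t}\big(c\,\mu_j(\pi^\dagger)-\alpha L^\star-H\gamma\big)\Big)
$$

is a nonnegative supermartingale starting at one. Its first factor is at least $1/|\Pi|$. Put $\Lambda=\log(3|\Pi|/\delta)$. By Markov's inequality, with probability at least $1-\delta/3$,

$$
c\sum_t\mu_t(\pi^\dagger)\le T(\alpha L^\star+H\gamma)+\beta\Lambda. \tag{12}
$$

A variable $Z\in[0,1]$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. The same supermartingale argument and a union bound give, with probability at least $1-2\delta/3$,

$$
\sum_tZ_t(\pi^\dagger)\le2\sum_t\mu_t(\pi^\dagger)+\Lambda,\qquad
\sum_t\mu_t(\pi)\le2\sum_tZ_t(\pi)+2\Lambda\quad\text{for all }\pi\in\Pi.
$$

By the choice of $\widehat\pi$, it follows that $\sum_t\mu_t(\widehat\pi)\le4\sum_t\mu_t(\pi^\dagger)+4\Lambda$.

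For each $t$, the triangle inequality through an independent draw $\rho\sim w_t$ and Lemma E.2 give

$$
D_H^2(P^\pi,P^{\pi^\dagger})\le62\big(\mu_t(\pi)+\mu_t(\pi^\dagger)\big)\quad\text{for all }\pi\in\Pi.
$$

Take $\pi=\widehat\pi$, average over $t$, and apply (12). The triangle inequality and $D_H^2(P^{\pi^\dagger},P^{\pi^\star})\le L^\star$ finish the proof. ∎

For the upper bound in Theorem 3.2, apply Theorem 3.4 with $\alpha/C$ and $\gamma=\varepsilon/(CH)$, and use $\beta_\Phi\ge3/4$.

## C Lower bounds

### C.1 Random-code instances

Fix a token experiment $\nu$ with $\mathsf V>0$. Let $u$ be the law of $p$ and $U$ its support. Fix $\theta\in(0,1]$ and positive integers $n,N,D$.

*Test layers.* In each of $n$ layers, a state is drawn independently of the past. With probability $1-\theta$ it is blank, and all students and the teacher act uniformly. Otherwise it consists of a codebook $(p_1,\dots,p_N)\sim u^{\otimes N}$ and an independent uniform tag in $[D]$. Student $\pi^j$ then plays $p_j$.

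The teacher is random. Draw $J$ uniformly from $[N]$. Then, independently for every layer, codebook and tag, draw the teacher's distribution from $\nu(\cdot\mid p_J)$.

*Optional penalty layer.* When $\theta=1$, we may append one more layer. It is specified by $q_0,q_1\in\mathcal D$ and a *recognizer* $g:(U\times\mathcal A)^n\to\{0,1\}$. Student $j$ is *flagged* if $g$ accepts its $n$ codebook entries together with the $n$ observed actions. Flagged students play $q_1$, the others play $q_0$, and the teacher copies student $J$. To keep the process Markov, states also store the earlier codebooks and actions.

Let $\zeta$ be the probability that $g$ accepts when all entries $p_h\sim u$ and actions $a_h\sim\bar p$ are independent. Without a penalty layer, put $\zeta=0$.

**Lemma C.1 (Identification).** Suppose $n\theta\mathsf I/2+\zeta\le\kappa$, where $0<\kappa\le1/2$, and let $\eta>0$. For all sufficiently large $N$, and then sufficiently large $D$, every estimate $\widehat J$ based on $T\le\log N/(8\kappa)$ episodes satisfies

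$$
\mathbb P\big(\widehat J\ne J\ \text{ and }\ L(\pi^J)\le n\theta\mathsf K+\eta\big)>1/N .
$$

*Proof.* As $D\to\infty$, the law of large numbers gives $L(\pi^J)\to n\theta\mathsf K$ in probability. The probability that a tag repeats within a layer is at most $nT^2/D$. Without repeats, the interaction can be coupled exactly with an ideal model that redraws the teacher's distribution at every visit. In that model, a nonblank test step returns $y\sim M_{p_J}^{a,x}$. It suffices to prove $\mathbb P(\widehat J\ne J)\ge1/(4\sqrt N)$ there.

Let $\mathbb P_j$ be the ideal law given $J=j$. Define a reference law $\mathbb P_0$ by running the same learner with modified signals. They come from $\bar M^{a,x}=\sum_pu(p)M_p^{a,x}$ at nonblank test steps, and from $\Phi(\cdot\mid q_0,a,x)$ at penalty steps.

Let $W_j$ be the running product of $M_{p_j}^{a,x}(y)/\bar M^{a,x}(y)$ over nonblank test steps, set to zero once $j$ is flagged. For any event $E$ determined by the interaction so far, $\mathbb E_0[W_j\mathbf 1_E]\le\mathbb P_j(E)$. In particular,

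$$
\mathbb E_0W_j\le1,\qquad \frac1N\mathbb E_0\max_j\sqrt{W_j}\le\frac1N\Big(\sum_j\mathbb E_0W_j\Big)^{1/2}\le N^{-1/2}. \tag{13}
$$

We track $\Psi=\mathbb E_0[\overline W]$, where $\overline W=N^{-1}\sum_j\sqrt{W_j}$. Initially $\Psi=1$.

*A test step.* Put

$$
\phi(p,a,x)=1-\tfrac12D_H^2(M_p^{a,x},\bar M^{a,x})\in[0,1],\qquad \iota(a)=\max_x\mathbb ED_H^2(M_p^{a,x},M_{p'}^{a,x}).
$$

By convexity, $\sum_pu(p)\phi(p,a,x)\ge1-\iota(a)/2$ for every $x$. At a nonblank step, averaging the new value of $\overline W$ over $y$ gives

$$
\frac1N\sum_j\sqrt{W_j}\,\phi(p_j,a,x)\ge\overline W\Big(1-\frac{\iota(a)}2\Big)-\sum_{p\in U}\Big|\frac1N\sum_j\sqrt{W_j}\big(\mathbf 1\{p_j=p\}-u(p)\big)\Big| .
$$

This holds however $x$ was chosen. The codebook is independent of the past and of the rollout index. Hence $a\sim\bar p$ given the past. By a variance calculation and (13), the last sum has mean at most $\sum_p\sqrt{u(p)/N}\le\sqrt{|U|/N}$. So each test step replaces $\Psi$ by at least

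$$
(1-\theta\mathsf I/2)\Psi-\sqrt{|U|/N}.
$$

*A penalty step.* Condition on the earlier episodes and the rollout index $i$. For $j\ne i$, let $W'_j$ be the product of the likelihood ratios from this episode's test steps. Signals do not affect the codebooks or actions within an episode, so $j$ is flagged with probability $\zeta$ under either signal law. By Cauchy–Schwarz,

$$
\mathbb E_0\big[\sqrt{W'_j}\,\mathbf 1\{j\text{ flagged}\}\big]\le\sqrt{\zeta\cdot\zeta}=\zeta .
$$

The term $j=i$ is bounded by (13). The penalty step therefore lowers $\Psi$ by at most $\zeta\Psi_{\rm start}+N^{-1/2}$, where $\Psi_{\rm start}$ is the value at the start of the episode.

*Conclusion.* A whole episode replaces $\Psi$ by at least $(1-\kappa)\Psi-(n\sqrt{|U|}+1)/\sqrt N$. Since $(1-\kappa)^T\ge e^{-2\kappa T}\ge N^{-1/4}$, the final value satisfies

$$
\Psi\ge N^{-1/4}-\frac{T(n\sqrt{|U|}+1)}{\sqrt N}.
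$$

Separating the term $j=\widehat J$ and applying (13) and Cauchy–Schwarz gives

$$
\Psi\le N^{-1/2}+\frac1N\sum_j\sqrt{\mathbb P_j(\widehat J\ne j)}\le N^{-1/2}+\sqrt{\mathbb P(\widehat J\ne J)} .
$$

Because $T\le\log N/(8\kappa)$, these two bounds imply $\mathbb P(\widehat J\ne J)\ge1/(4\sqrt N)$ for large $N$. ∎

### C.2 Proof of Theorem 3.5

Put $\gamma=32\varepsilon/H\le1/4$. The price is at least $3/4$, so we may assume $b\ge1/2$. Choose an experiment with

$$
\mathsf V>64\alpha\mathsf K+b\,\mathsf I+\gamma .
$$

Use $n=H$ test layers, $\theta=\gamma/\mathsf V$, and no penalty layer. Then

$$
H\theta\mathsf K<\frac\varepsilon{2\alpha},\qquad \frac{H\theta\mathsf I}2\le\kappa:=\frac{16\varepsilon}b\le\frac14 .
$$

The layers are independent, so distinct students satisfy

$$
D_H^2(P^{\pi^i},P^{\pi^j})=2\big(1-(1-\gamma/2)^H\big)\ge2(1-e^{-16\varepsilon})\ge16\varepsilon .
$$

Let $\widehat J$ index the student whose law is closest to $P^{\widehat\pi}$ in Hellinger distance. If $L(\pi^J)\le\varepsilon/(2\alpha)$ and (4) holds, then

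$$
D_H(P^{\widehat\pi},P^{\pi^J})\le\sqrt{3\varepsilon/2}+\sqrt{\varepsilon/2}<2\sqrt\varepsilon,
$$

which forces $\widehat J=J$. By Lemma C.1, guarantee (4) fails with probability greater than $1/N$ whenever $T\le b\log N/(128\varepsilon)$. By averaging, this holds for some fixed teacher. ∎

Taking $\delta=1/N$ gives $\mathsf T_\Phi\ge\beta_\Phi(64\alpha,32\varepsilon/H)/(256\varepsilon)$, which proves the lower bound in Theorem 3.2.

### C.3 Reverse-KL lower bounds

For all large $B_\infty$, there are rational $q_0,q_1\in\mathcal D$ whose likelihood ratios in both directions are at most $e^{B_\infty/2}$ and whose KL divergences in both directions are at least $B_\infty/4$. For example, give weight $\lceil e^{B_\infty/3}\rceil$ to one token and weight one to the others, using different heavy tokens for $q_0$ and $q_1$.

The rare-state argument of Liu et al. then gives $C_{\rm est}=\Omega(B_\infty)$ for every interface. Take two students, one of which is the teacher. They play $q_0$ and $q_1$ at an initial state of probability $1/(2T)$ and agree elsewhere. That state goes unseen with probability at least $1/2$. For one of the two teachers, the risk is therefore at least $B_\infty/(8T)$ with probability at least $1/4$.

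**Lemma C.2 (Amplification).** Suppose a recognizer $g$ accepts with probability at least $1/2$ when $p_h\sim u$ and $a_h\sim p_h$, independently over $h\in[n]$. Suppose also that $n\mathsf I/2+\zeta\le\kappa$, where $0<\kappa\le1/4$. For horizon $n+1$ and all sufficiently large $B_\infty$, no learner satisfies (1) under Assumption 2.1 with both

$$
C_{\rm app}\,n\mathsf K<\frac{B_\infty}{64}\qquad\text{and}\qquad C_{\rm est}\le\frac{B_\infty}{2048\,\kappa}.
$$

*Proof.* Use $\theta=1$ and the penalty layer with the above $q_0,q_1$. The likelihood ratio over the test layers is bounded in terms of $\nu$ and $n$ only. Hence Assumption 2.1 holds for large $B_\infty$, uniformly in $N$ and $D$.

For $i\ne J$, a rollout of $\pi^i$ flags $i$ but not $J$ with probability at least $1/2-\zeta\ge1/4$. Thus $L(\pi^i)\ge B_\infty/16$.

Take $\delta=1/N$ and $T=\lfloor\log N/(8\kappa)\rfloor$. For large $N$, the estimation term in (1) is at most $32\kappa C_{\rm est}\le B_\infty/64$. Choose $\eta>0$ with $C_{\rm app}(n\mathsf K+\eta)\le B_\infty/64$, and let $\widehat J$ be the index of the output. On the event in Lemma C.1, the right side of (1) is at most $B_\infty/32$ and the left side is at least $B_\infty/16$. So (1) fails with probability greater than $\delta$ for some fixed teacher. ∎

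*Proof of Theorem 3.6, part 2.* Suppose $\beta_\Phi(C\ell\alpha,0)>C\ell\beta$ with $C\ge10^5$. Choose an experiment with $\mathsf V>C\ell(\alpha\mathsf K+\beta\mathsf I)$, and set

$$
\kappa=\frac1{2048\beta},\qquad\Lambda=\log(4096\beta),\qquad n=\lceil4\Lambda/\mathsf V\rceil .
$$

Then $n\mathsf V\le45\ell$, so $\alpha n\mathsf K<1/64$ and $n\mathsf I\le\kappa$.

Let $g$ accept when $\prod_hp_h(a_h)/\bar p(a_h)\ge e^\Lambda$. Markov's inequality gives $\zeta\le e^{-\Lambda}=\kappa/2$. By (2), $\mathbb ED_H^2(p,\bar p)\ge\mathsf V/2$. When $a_h\sim p_h$, Markov's inequality for the inverse square root of the product bounds the rejection probability by

$$
e^{\Lambda/2}(1-\mathsf V/4)^n\le e^{-\Lambda/2}\le\tfrac12 .
$$

Lemma C.2 shows that $(\alpha,\beta)$ is not attainable. ∎

## D Prices of specific interfaces

We use the following consequence of Cauchy–Schwarz. If $Z$ is a vector-valued function with $\|Z\|\le1$, then

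$$
\|\mathbb E_MZ-\mathbb E_{M'}Z\|^2\le\|M-M'\|_1^2\le4D_H^2(M,M'). \tag{14}
$$

### D.1 Proof of Proposition 4.1

For a sampled token, $M_p=\mathbb E[q\mid p]$. Convexity gives $\mathbb ED_H^2(p,M_p)\le\mathsf K$, and the triangle inequality gives $\mathsf V\le6\mathsf K+3\mathsf I$. Full feedback can simulate a sampled token, so by data processing its information is at least as large.

For one bit, let $\psi(q)$ be the function $(\sigma,\varphi)\mapsto\cos(\langle\sigma,\sqrt q\rangle+\varphi)$, viewed in $L^2$ of the seed. Averaging first over $\varphi$ and then over $\sigma$,

$$
\|\psi(q)-\psi(q')\|^2=1-\prod_a\cos\big(\sqrt{q(a)}-\sqrt{q'(a)}\big)\in\Big[\tfrac14D_H^2(q,q'),\ \tfrac12D_H^2(q,q')\Big].
$$

The bounds use $1-t^2/2\le\cos t\le e^{-t^2/2}$ for $|t|\le1$.

Let $\bar\psi_p=\mathbb E[\psi(q)\mid p]$. Then $\mathbb E\|\bar\psi_p-\psi(p)\|^2\le\mathsf K/2$. Applying (14) to the sign, separately for each seed, gives $\mathbb E\|\bar\psi_p-\bar\psi_{p'}\|^2\le4\mathsf I$. By the triangle inequality, $\mathsf V/4\le3\mathsf K+12\mathsf I$.

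If $\Phi$ is deterministic and $\mathcal Y$ is finite, two distinct elements of $\mathcal D$ give the same answer to every $(a,x)$. Take $q=p$ uniform over them. Then $\mathsf V>0$ and $\mathsf K=\mathsf I=0$.

The statements about coefficients follow from Theorem 3.6. ∎

### D.2 Proof of Proposition 4.2

*Upper bound for $k\ge1$ chosen tokens.* Let $\bar\psi_p=\mathbb E[\sqrt q\mid p]$. As above,

$$
\mathsf V\le6\mathsf K+3\,\mathbb E\|\bar\psi_p-\bar\psi_{p'}\|^2 .
$$

Apply (14) to the restriction of $\sqrt q$ to the queried set, and average over all sets of size $k$. This gives $(k/A)\,\mathbb E\|\bar\psi_p-\bar\psi_{p'}\|^2\le4\mathsf I$. Hence $\mathsf V\le6\mathsf K+12(A/k)\mathsf I$.

*Upper bound for $k=0$ and for top-$k$.* By data processing, it suffices to treat the signal $y=q(a)$. Call $p$ *typical* if $p(a)\le2A\bar p(a)$ for every $a$. By Markov's inequality and a union bound, $p$ is typical with probability at least $1/2$. Define

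$$
F(p,a,y)=\mathbf 1\{p\text{ typical}\}\,\frac{\sqrt{p(a)}\big(\sqrt{p(a)}-\sqrt y\big)}{\bar p(a)} .
$$

For typical $p$ and fixed $q$, with $a\sim\bar p$ and $y=q(a)$,

$$
\mathbb E_aF=\tfrac12D_H^2(p,q),\qquad \mathbb E_aF^2\le2A\,D_H^2(p,q).
$$

Let $p'$ be independent of $(p,q)$, and put

$$
d=\mathbb E[\mathbf 1\{p\text{ typical}\}D_H^2(p,q)]\le\mathsf K,\qquad d'=\mathbb E[\mathbf 1\{p'\text{ typical}\}D_H^2(p',q)].
$$

Draw $a\sim\bar p$ independently. By convexity, the laws of $(p,a,y)$ and $(p',a,y)$ have squared Hellinger distance at most $\mathsf I$. Comparing the means of $F$ under these two laws by Cauchy–Schwarz,

$$
\tfrac12(d'-d)\le\sqrt{4A\,\mathsf I\,(d+d')}\le\tfrac14(d+d')+4A\mathsf I .
$$

Thus $d'\le3\mathsf K+16A\mathsf I$. Some typical $p^\circ$ has $\mathbb ED_H^2(p^\circ,q)\le2d'$. By (2),

$$
\mathsf V\le2\,\mathbb ED_H^2(p,p^\circ)\le4\mathsf K+8d'\le28\mathsf K+128A\mathsf I .
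$$

*Lower bounds.* Let $k_0=0$ for chosen-$k$ feedback and $k_0=k$ for top-$k$ feedback. Put $t=1/(2k_0+1)$ and $A'=A-k_0\ge2$.

Let $p$ give probability $2t$ to each of $k_0$ fixed tokens. Among the other $A'$ tokens, choose a *hidden token* uniformly at random. Give it probability $t(1-(A'-1)\eta)$, and give each remaining token $t\eta$, for a small rational $\eta>0$. Set $q=p$. Then $\mathsf K=0$, and $\mathsf V\ge t/2$ for small $\eta$.

For chosen-$k$ feedback, two signals differ only if one of the at most $k+1$ revealed tokens is hidden in $p$ or in $p'$. So $\mathsf I\le4(k+1)/A$.

For top-$k$ feedback, the top list is the same for every $p$. The student's token falls outside that list with probability $t$. So $\mathsf I\le4t/A'$.

For $\gamma\le t/4$, the two prices are therefore at least $A/(16(k+1))$ and $A'/16$, respectively.

*Reverse KL.* The upper bounds follow from Theorem 3.6. For the lower bounds, take $n=1/t$ and let $g$ accept if some $a_h$ is the hidden token of $p_h$. When $a_h\sim p_h$, the acceptance probability tends to $1-(1-t)^{1/t}>1/2$ as $\eta\to0$. Also $\zeta\le nt/A'=1/A'$.

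Apply Lemma C.2 with $\kappa=3(k+1)/A$ or $\kappa=3/A'$, respectively. The instances are realizable because $q=p$. If $\kappa>1/4$, use instead the bound $C_{\rm est}=\Omega(B_\infty)$ from Appendix C.3. ∎

### D.3 Proof of Proposition 4.3

Constants in this proof depend on $A$ and $s$. Write $q^{(s)}$ for the normalized $s$-th power of $q$. The map $\sqrt q\mapsto\sqrt{q^{(s)}}$ is Lipschitz and its inverse is $(1/s)$-Hölder. Indeed, each is a coordinatewise power divided by a normalizer that is bounded away from zero. Hence

$$
D_H^2(q,q')^s\lesssim D_H^2(q^{(s)},q'^{(s)})\lesssim D_H^2(q,q').
$$

Jensen's inequality and the sampled-token argument of Appendix D.1 give $\mathsf V^s\lesssim\mathsf K+\mathsf I$. Since $\mathsf V\le\gamma+\gamma^{1-s}\mathsf V^s$, the upper bound follows.

For the lower bounds, choose a rational $t\in[6\gamma,7\gamma]$. Let $p$ be uniform over $(1,0)$ and $(1-t,t)$, supported on two fixed tokens. Then $\mathsf V\ge3\gamma$. At temperature $1/s$, the second distribution emits the second token with probability $\tau\asymp t^s$.

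With $q=p$, we have $\mathsf K=0$ and $\mathsf I\lesssim t^s$. So the price is at least of order $\gamma^{1-s}$ for every $\alpha$.

Now modify the teacher. When $p=(1,0)$, let $q=(1/2,1/2)$ with probability $2\tau$, and keep $q=p$ in all other cases. The two signal laws then coincide. Thus $\mathsf I=0$ and $\mathsf K=\tau\log2$, and (5) fails for every finite $\beta$ when $\alpha\mathsf K\le\gamma$.

To place these experiments in $\mathcal D$, mix every distribution with a rational weight $\eta\to0$ of the uniform distribution. Then $\mathsf V$ and $\mathsf I$ converge to the values above, and $\mathsf K$ does not increase, by convexity. Both conclusions persist. ∎

## E Auxiliary lemmas

**Lemma E.1.** Let $p,q$ be strictly positive distributions, $R>0$, $a\sim p$ and $R'=R\,q(a)/p(a)$. Then

$$
\mathbb E(\sqrt{R'}-1)^2-(\sqrt R-1)^2=\sqrt R\,D_H^2(p,q).
$$

*Proof.* We have $\mathbb ER'=R$ and $\mathbb E\sqrt{R'}=\sqrt R\,(1-D_H^2(p,q)/2)$. ∎

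**Lemma E.2.** For policies $\rho,\pi$ with strictly positive action probabilities,

$$
D_H^2(P^\rho,P^\pi)\le31\mu,\qquad\text{where }\ \mu=\mathbb E_{P^\rho}\min\Big\{1,\sum_{h=1}^HD_H^2(\rho_h,\pi_h)\Big\}.
$$

*Proof.* Under $P^\rho$, start from $R=1$ and multiply $R$ by $\pi_h(a_h)/\rho_h(a_h)$ at step $h$. Stop permanently just before this multiplication if $R\notin[1/4,4]$ or $\sum_{j\le h}D_H^2(\rho_j,\pi_j)>1$. Let $R$ now denote the final value, and let $E$ be the event that a stop occurs.

Lemma E.1 gives $\mathbb E(\sqrt R-1)^2\le2\mu$. By Markov's inequality, $P^\rho(E)\le8\mu+\mu=9\mu$. A stop at step $h$ is determined by $\xi_h$, and then $R=P^\pi(\xi_h)/P^\rho(\xi_h)$. So $P^\pi(E)=\mathbb E[R\mathbf 1_E]$. Outside $E$, the value $R$ is the full likelihood ratio. Using $R\le2+2(\sqrt R-1)^2$,

$$
D_H^2(P^\rho,P^\pi)\le\mathbb E\big[(\sqrt R-1)^2\mathbf 1_{E^c}\big]+P^\rho(E)+P^\pi(E)\le2\,\mathbb E(\sqrt R-1)^2+3P^\rho(E)\le31\mu. \qquad∎
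$$
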